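# Description Length and the Limits of Dimension Determination in Functional Data Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recovery of the dimension $\kappa$ of a functional signal observed in noise whose covariance is unknown and of infinite rank. Poskitt and Sengarapillai (2009) state that two description length criteria are consistent when the noise vanishes quickly. We show that one of their hypotheses cannot hold, and that without it both criteria overfit. We construct a criterion that is consistent throughout their regime, for every such noise covariance. It also tolerates noise that does not vanish, up to an explicit threshold whose exponent is minimax optimal. For polynomial coding costs the optimal constant is the golden ratio. Finally, we determine when vanishing noise permits consistent estimation by any method. For noise classes closed under enlargement of the eigenvalues, this is possible if and only if the dimension, the rate at which the noise vanishes, or the decay of the noise spectrum is bounded in advance.

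**Keywords:** Baire category, consistency, dimension determination, Karhunen–Loève expansion, low noise, minimax threshold.

# 1 Introduction

A random curve $X$ in $\mathcal L^2=\mathcal L^2_{[0,1]}$ with mean $\mu$ and finite second moment has a Karhunen–Loève expansion
$$X=\mu+\sum_{j\ge1}\sqrt{\lambda_j}\,\upsilon_je_j ,$$
in which the $e_j$ are orthonormal, $\lambda_1\ge\lambda_2\ge\cdots$, and the scores $\upsilon_j$ are uncorrelated with unit variance. Any application must cut this series short. Hall and Vial (2006) gave the truncation point a target by writing $X$ as a signal of finite dimension $\kappa$ plus a noise process $\delta Z$. The two parts are confounded when the covariance of $Z$ is unknown, which led them to the low noise limit $\delta\to0$.

The closest earlier result is Theorem 3 of Poskitt and Sengarapillai (2009), hereafter PS; all our references are to the working paper. It concerns $n$ curves recorded at $T$ points. It asserts that two description length criteria select $\kappa$ with probability tending to one, provided that $\delta^{p}nT/(n+T)\to0$ for a certain $p\in(0,2)$ and that the eigenfunctions of the noise satisfy a lower bound.

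Other approaches escape the confounding by restricting the noise. Li et al. (2013), Chakraborty and Panaretos (2022) and Zhang et al. (2025) treat measurement errors that are uncorrelated across observation points. Bathia et al. (2010) separate a serially dependent signal from serially uncorrelated noise. These methods do not need the noise to be small, but they do not cover a general process $Z$. Schmidt and Makalic (2012) prove low noise consistency of description length criteria in linear regression. For factor models, Lam and Yao (2012) and Ahn and Horenstein (2013) locate the dimension at an abrupt fall in the spectrum, and Xia et al. (2015) stabilize such comparisons with a ridge. We borrow both of these last ideas. The additional difficulty here is that the spectrum of $Z$ may itself contain infinitely many falls of unbounded size.

We obtain three main results. Theorem 1 gives the conclusion sought by PS for a new criterion. It needs no condition on the eigenfunctions, replaces their polynomial rate for $\delta$ by a logarithmic one, and allows fixed $\delta$ below an explicit threshold. Theorem 2 shows that the threshold holds uniformly, for dimensions as large as $o(n)$, and that no estimator improves its exponent. Theorem 4 gives a necessary and sufficient condition for a consistent estimator to exist as $\delta\to0$, and shows that the new criterion can be tuned to succeed whenever any estimator does.

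Sections 2 and 3 describe the data and the model, and Section 4 collects two approximation lemmas. Section 5 treats the criteria and Section 6 the limits on all estimators. Section 7 gives two examples. Proofs are in the Appendix.

# 2 Data Structures

The curves are
$$X_i=\mu+Y_i+\delta Z_i,\qquad i=1,\dots,n,\quad 0<\delta\le1 .$$
They are observed either completely, which we denote by $T=\infty$, or at points $t_u\in((u-1)/T,u/T]$, $u=1,\dots,T$. In the second case $f^T$ denotes the step function equal to $f(t_u)$ on the $u$th cell. In the first, $f^T=f$. Put $m=\min(n,T)$.

Let $G$ be the sample covariance operator of the $X_i^T$, centred at the sample mean and with divisor $n$. Define $G_Z$ in the same way from the unobserved $Z_i^T$. Write $l_j(B)$ for the $j$th largest eigenvalue of a positive trace class operator $B$, and set
$$R_k(B)=\sum_{j>k}l_j(B),\qquad r_k(B)=R_k(B)/R_0(B).$$
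The same notation applies to a sequence of eigenvalues. The proportions of variance explained by $k$ components are
$$\pi_k=1-r_k(\lambda),\qquad \widehat\pi_k=1-r_k(G),$$
with $\widehat\pi_k=1$ if $G=0$.

# 3 Signal, Noise and Regularity

**Assumption 1** *The processes $Y_i$ and $Z_i$ have mean zero and are uncorrelated with each other. Their trace class covariance operators $\Gamma_Y$ and $\Gamma_Z$ do not depend on $i$. The rank $\kappa$ of $\Gamma_Y$ is finite and positive, and the rank of $\Gamma_Z$ is infinite. If $T<\infty$, both processes are mean square continuous.*

Let $\eta$ and $\theta$ be the eigenvalue sequences of $\Gamma_Y$ and $\Gamma_Z$. Eigenvalues may be repeated, and the eigenfunctions are unrestricted. The covariance of $X_i$ is $\Gamma=\Gamma_Y+\delta^2\Gamma_Z$, and the share of its variance due to noise is
$$\nu=\frac{\delta^2R_0(\theta)}{R_0(\eta)+\delta^2R_0(\theta)} .$$

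A *cost sequence* is a nondecreasing sequence $c=(c_k)_{k\ge1}$ with $c_k\ge k$. We regard $c_k$ as the charge for a description with $k$ components. It also provides a scale for measuring the decay of a spectrum.

**Definition 1** *Let $A>0$ and $K\in\mathbb N\cup\{\infty\}$. The model is $(A,K)$-regular if $\kappa\le K$ and, for integers $k$,*
$$r_k(\eta)\ge e^{-Ac_k}\quad(1\le k<\kappa),\qquad r_k(\theta)\ge e^{-Ac_k}\quad(1\le k\le K).$$

When $\kappa\le K<\infty$, every model is regular for some $A$. When $K=\infty$, the choice $c_k=k$ admits all noise spectra that decay at most exponentially, and faster growing costs admit faster decay. Our criterion does not use $A$.

The constant that governs recovery is
$$\phi=\frac{\rho+\sqrt{\rho^2+4}}2,\qquad\text{where }\rho=\sup_k\frac{c_k}{c_{k+1}}\le1 .$$
It satisfies $\phi=\rho+1/\phi$. For polynomial costs, $\phi=(1+\sqrt5)/2$.

# 4 Preliminary Results

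We use two sampling schemes. The first allows serial dependence and discrete observation. For operators, $\|\cdot\|$ is the operator norm and $\|B\|_+=\|B\|+|\operatorname{tr}B|$.

**Assumption 2** *Let $W_i=(Y_i+\delta Z_i)^T$ and $S=n^{-1}\sum_iW_i\otimes W_i$. There are $C,\gamma>0$ such that, for all $\delta\in(0,1]$ and all $n,T$ under consideration,*
$$E\|\bar W\|^2+E\|S-ES\|_+\le Cn^{-\gamma}.$$

Assumption 2 of PS, with constants free of $\delta$, makes the mean squared errors of the entries of $\bar W$ and $S$ uniformly $O(1/n)$. It therefore implies ours with $\gamma=1/2$. So does independent and identically distributed sampling of complete curves with finite fourth moments.

Let $\omega_T$ be the sum of the moduli of continuity of the kernels of $\Gamma_Y$ and $\Gamma_Z$ at distance $1/T$ in each argument, with $\omega_\infty=0$. Thus $\omega_T\to0$.

**Lemma 1** *Under Assumptions 1 and 2,*
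$$E\|G-\Gamma\|_+\le2(Cn^{-\gamma}+\omega_T),\qquad |\widehat\pi_k-\pi_k|\le \frac{k\|G-\Gamma\|_+}{R_0(\eta)}\quad(k\ge1).$$

The second scheme gives relative accuracy, however small $1-\pi_k$ may be.

**Assumption 3** *The $X_i$ are independent, identically distributed and completely observed. For a given $h\ge3$ and all $f\in\mathcal L^2$,*
$$E\langle X_1-\mu,f\rangle^4\le h\,(E\langle X_1-\mu,f\rangle^2)^2 .$$

**Lemma 2** *Let $K=K_n=o(n)$. Then*
$$\max_{1\le k\le K}\frac1k\left|\log\frac{1-\widehat\pi_k}{1-\pi_k}\right|\to0$$
*in probability, uniformly over all models that satisfy Assumptions 1 and 3 with the same $h$.*

The proof applies the reduction to standardized scores, as in Barzilai and Shamir (2024), to consecutive blocks of the spectrum.

# 5 Description Length

## 5.1 The Existing Criteria

For finite $T$ and $k\ge1$, put $f_k=k(m+1)-k(k+1)/2$. The criteria of PS are
$$DL_2(k)=\log(1-\widehat\pi_k)+\frac{k\log n}n$$
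and
$$DL_N(k)=\log(1-\widehat\pi_k)+\frac kn\log\left(\frac{\widehat\pi_k}{1-\widehat\pi_k}\cdot\frac{nT-f_k}{f_k}\right)+\frac{\log\{f_k(nT-f_k)\}}n .$$

Their Assumption 3 requires $\inf_i\langle\psi_i,\varphi_j\rangle^2>0$, where the $\psi_i$ are the orthonormal eigenfunctions of the noise and $\varphi_j$ is a unit vector. Bessel's inequality forces this infimum to be zero. The conclusion also fails when that assumption is deleted.

**Proposition 1** *Fix processes satisfying Assumptions 1 and 2 above, and let $n,T\to\infty$, with $\delta\in(0,1]$ varying arbitrarily. For every fixed $k\ge1$,*
$$P\{DL_2(k+1)<DL_2(k)\}\to1 .$$
*The same holds for $DL_N$ if $\log(nT/\delta)=o(n)$.*

For example, $T=n$ and $\delta=n^{-2/p}$ meet the rate condition of PS, yet both criteria select $\kappa$ with probability tending to zero. Using the first local minimum does not help. A different criterion is needed.

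## 5.2 A Self-Normalized Criterion

Choose a cost sequence $c$, a search limit $K\le\infty$ and a floor $\varepsilon\in[0,1)$. Set $M=\min(K,m)$ and
$$\widehat s_k=-\log\max(1-\widehat\pi_k,\varepsilon),\qquad 1\le k\le M .$$
This is the saving in the data term of $DL_2$ achieved by $k$ components, with no credit for residual proportions below $\varepsilon$.

If the signal ends at $k$, the saving per unit cost should be large at $k$. It should be moderate before $k$, and so should the further saving available after $k$. We therefore define
$$DL_c(k)=\frac{c_k}{\widehat s_k}\,\max\left\{\max_{1\le j<k}\frac{\widehat s_j}{c_j},\ \max_{k<j\le M}\frac{\widehat s_j-\widehat s_k}{c_j}\right\},$$
where an empty maximum is zero. Thus $DL_c$ is a ratio of code length savings. Let $\widetilde k_c$ be its smallest minimizer. If some $\widehat s_k$ is infinite, which requires $\varepsilon=0$, let $\widetilde k_c$ be the first such $k$.

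**Lemma 3** *Suppose that $\kappa\le M$, that the $\widehat s_k$ are finite, and that for some $A>0$*
$$\widehat s_j\le Ac_j\ \ (j<\kappa),\qquad \widehat s_j-\widehat s_\kappa\le Ac_j\ \ (\kappa<j\le M),\qquad \widehat s_\kappa>\phi Ac_\kappa .$$
*Then $DL_c(\kappa)<1/\phi<DL_c(k)$ for every $k\ne\kappa$.*

**Lemma 4** *Let Assumption 1 hold, and let the model be $(A,K)$-regular with $\kappa\le M$. Suppose that $\max(\nu,\varepsilon)\le e^{-\beta Ac_\kappa}$ for some $\beta>\phi$. Put $s_k=-\log\max(1-\pi_k,\varepsilon)$. Then $\widetilde k_c=\kappa$ whenever*
$$\max_{k\le M}|\widehat s_k-s_k|/k\le(\beta-\phi)A/5 .$$

**Theorem 1** *Fix processes satisfying Assumptions 1 and 2, a cost sequence, and $K\in[\kappa,\infty]$. Let $m\to\infty$ and $0<\varepsilon\to0$, with $\delta$ allowed to vary. Then $P(\widetilde k_c=\kappa)\to1$ in each of the following cases.*

*(a) $\delta^2=O(\varepsilon)$.*

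*(b) The model is $(A,K)$-regular, $n^{-\gamma}+\omega_T=o(\varepsilon)$, and*
$$\limsup\nu<\exp(-\phi Ac_\kappa).$$

Take $K=\infty$ and $\varepsilon=1/\log m$. Part (a) then covers every noise covariance as soon as $\delta^2=O(1/\log m)$, whereas the rate condition of PS entails $\delta^2=o(1/m)$. For regular models with Hölder continuous kernels, part (b) shows that the same estimator is consistent when $\delta\to0$ at any rate, and also for small fixed $\delta$.

The threshold in (b) is sharp. Fix $A_0>0$, $h\ge3$, and integers $K_n\to\infty$ with $K_n=o(n)$. For $\beta>0$, let $\mathcal M_n(\beta)$ consist of the models satisfying Assumptions 1 and 3 that, for some $A\ge A_0$, are $(A,K_n)$-regular and have $\nu\le e^{-\beta Ac_\kappa}$.

**Theorem 2** *(i) If $\beta>\phi$, the estimator with $K=K_n$ and $\varepsilon=0$ satisfies*
$$\sup_{\mathcal M_n(\beta)}P(\widetilde k_c\ne\kappa)\to0 .$$
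*(ii) If $\beta<\phi$, then for all large $n$ every estimator $\widehat k$ satisfies*
$$\sup_{\mathcal M_n(\beta)}P(\widehat k\ne\kappa)\ge\tfrac12 ,$$
*even when the supremum is restricted to Gaussian models.*

In (i) the dimension, both spectra and the noise level may all change with $n$. The estimator uses none of $A$, $A_0$, $h$, $\beta$ or $\delta$.

# 6 The Limits of Dimension Determination

Theorem 1 restricts either the noise level or the noise spectrum. One might hope for an estimator that works for every fixed signal and noise whenever $\delta\to0$. Theorem 2 does not exclude this, because it concerns uniform performance. We now show that no such estimator exists, and that failure is typical in the sense of Baire category. Topological arguments about consistency appear in Freedman (1965) and Dembo and Peres (1994).

Let $\mathcal S$ be the set of nonnegative, nonincreasing, summable sequences, with the $\ell^1$ metric. For weights $w_j\ge1$, let $\mathcal S_w$ be the subset on which $\|\theta\|_w=\sum_jw_j|\theta_j|$ is finite, with the corresponding metric. These spaces are complete. A set is *meagre* if it is a countable union of nowhere dense sets.

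In the *Gaussian submodel*, the curves are independent, Gaussian and completely observed, $\mu=0$, and
$$\Gamma_Y=\sum_j\eta_je_j\otimes e_j,\qquad\Gamma_Z=\sum_j\theta_je_j\otimes e_j$$
for a known orthonormal basis $(e_j)$. Estimators are Borel measurable and may be randomized.

**Theorem 3** *Let $\mathcal K\subset\mathbb N$ be infinite, let $w_j\ge1$, and let $(\widehat k_n)$ be any sequence of estimators. For every $\theta$ outside a meagre subset of $\mathcal S_w$, there are a fixed signal of dimension $\kappa\in\mathcal K$, sample sizes $n_i\uparrow\infty$ and levels $\delta_i\downarrow0$ along which, in the Gaussian submodel,*
$$\limsup_iP(\widehat k_{n_i}=\kappa)\le\tfrac12 .$$

With the trigonometric basis and $w_j=2^j$, the noise has analytic paths. Smoothness therefore does not remove the obstacle.

To describe what does remove it, we specify a problem by three nonempty sets:

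- a set $\mathcal K\subset\mathbb N$ of dimensions;
- a set $\Theta\subset\mathcal S$ of strictly positive noise spectra;
- a set $\mathcal D$ of nonincreasing sequences in $(0,1]$ that tend to zero.

An estimator is *consistent for $(\mathcal K,\Theta,\mathcal D)$* if $P(\widehat k_n=\kappa)\to1$ for all fixed signal and noise processes with $\kappa\in\mathcal K$ and $\theta\in\Theta$, whenever $0<\delta_n\le d_n$ for some $d\in\mathcal D$.

**Definition 2** *The class $\Theta$ has a lower envelope if there are $a_k>0$ such that each $\theta\in\Theta$ has $R_k(\theta)\ge a_k$ for all large $k$. The class $\mathcal D$ has an upper envelope if there are $b_n\to0$ such that each $d\in\mathcal D$ has $d_n\le b_n$ for all large $n$. The class $\Theta$ is upward closed if it contains every element of $\mathcal S$ that dominates one of its members termwise.*

Adding an independent source of noise can only raise eigenvalues. Upward closure expresses that such additional noise is not ruled out.

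**Lemma 5** *An upward closed class $\Theta$ that is meagre in $\mathcal S$ has a lower envelope.*

This is an analogue for spectra of Talagrand's (1980) characterization of meagre filters, which suggested the argument.

**Theorem 4** *Let the curves be completely observed, and let $\Theta$ be upward closed. The following are equivalent.*

*(i) Some estimator is consistent for $(\mathcal K,\Theta,\mathcal D)$ in the Gaussian submodel.*

*(ii) $\mathcal K$ is finite, or $\Theta$ has a lower envelope, or $\mathcal D$ has an upper envelope.*

*(iii) For some $c$, $K$ and $(\varepsilon_n)$, the estimator $\widetilde k_c$ is consistent for $(\mathcal K,\Theta,\mathcal D)$ over all processes satisfying Assumptions 1 and 2.*

In particular, knowing that the curves are Gaussian and independent, and knowing their eigenfunctions, does not make any further problem of this kind solvable.

# 7 Illustrations

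Example 1: Let $Z$ be Brownian motion and take $c_k=k$. Then
$$r_k(\theta)=\frac8{\pi^2}\sum_{j>k}(2j-1)^{-2}\ge\frac4{\pi^2(2k+1)},\qquad r_1(\theta)=1-\frac8{\pi^2}>e^{-5/3}.$$
Hence $r_k(\theta)\ge e^{-5k/3}$ for all $k$. A signal with $\kappa$ equal eigenvalues has $r_k(\eta)\ge1/(k+1)$ for $k<\kappa$, so the model is $(5/3,\infty)$-regular. With $\varepsilon=1/\log m$, Theorem 1(b) gives consistency at any fixed noise share $\nu\le0.067^{\kappa}$. By Proposition 1, $DL_2$ is inconsistent at every positive noise level.

Example 2: Let $\theta_j=e^{-j^2}$, with the noise orthogonal to the signal. The ratios $\lambda_k/\lambda_{k+1}$ are unbounded for every $\delta$, so the steepest relative fall in the spectrum is never at $\kappa$. Nevertheless $r_k(\theta)\ge e^{-4k^2}$, and Theorem 1(b) applies with $c_k=k^2$ and $K=\infty$.

# Appendix: Proofs

We use Ky Fan's formula $R_k(B)=\min_P\operatorname{tr}\{(I-P)B\}$, where $P$ ranges over orthogonal projections of rank at most $k$. For positive operators with summable traces it gives
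$$R_k\Big(\sum_bB_b\Big)\ge\sum_bR_k(B_b).\tag{1}$$
The $Y_i^T$ lie almost surely in a fixed subspace of dimension at most $\kappa$. If $Q$ projects onto its orthogonal complement, then $QGQ=\delta^2QG_ZQ$. Ky Fan's formula and eigenvalue interlacing yield
$$R_\kappa(G)\le\delta^2\operatorname{tr}G_Z,\qquad l_j(G)\ge\delta^2l_{j+\kappa}(G_Z).\tag{2}$$

**Proof of Lemma 1:** We have $G=S-\bar W\otimes\bar W$ and $\|\bar W\otimes\bar W\|_+=2\|\bar W\|^2$. If $T=\infty$, then $ES=\Gamma$. Otherwise their kernels differ by at most $\omega_T$, and by Mercer's theorem so do their traces. Thus $\|ES-\Gamma\|_+\le2\omega_T$, and the first bound follows. For the second, apply Weyl's inequality to the identity
$$(\widehat\pi_k-\pi_k)\operatorname{tr}\Gamma=\sum_{j\le k}\{l_j(G)-\lambda_j\}+\widehat\pi_k\operatorname{tr}(\Gamma-G).\qquad\square$$

**Proof of Lemma 2:** We use the following result of Oliveira (2016; Theorem 3.1 in the arXiv version). Let $x_1,\dots,x_n\in\mathbb R^q$ be independent and identically distributed, with $Ex_1x_1'=I$ and $E(v'x_1)^4\le h$ for all unit $v$. There is an absolute constant $C_0$ such that, for $\alpha\in(0,1)$, with probability at least $1-\alpha$,
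$$l_q\Big(n^{-1}\sum_ix_ix_i'\Big)\ge1-C_0\sqrt{h\{q+2\log(2/\alpha)\}/n}.$$

Take $q=\lceil\sqrt{nK}\rceil$, so that $K/q\to0$ and $q/n\to0$. Divide the positive eigenvalues of $\Gamma$ into consecutive blocks of length $q$. Let $\Lambda_b$ be the diagonal matrix of the $b$th block. Let $U_b$ be the $n\times q$ matrix with entries $(\upsilon_{ij}-\bar\upsilon_j)/\sqrt n$, for $j$ in that block. The nonzero eigenvalues of $G$ are those of the Gram matrix $\sum_bU_b\Lambda_bU_b'$.

Put $z_b=\{1-l_q(U_b'U_b)\}_+\in[0,1]$. Centring lowers the smallest eigenvalue by at most the squared norm of the mean score vector, whose expectation is $q/n$. Oliveira's bound with $\alpha=1/n$ gives
$$\sup_bEz_b\le C_0\sqrt{h\{q+2\log(2n)\}/n}+(q+1)/n\to0.\tag{3}$$
Since $\Lambda_b^{1/2}U_b'U_b\Lambda_b^{1/2}\ge(1-z_b)\Lambda_b$, we also have $R_k(U_b\Lambda_bU_b')\ge(1-z_b)R_k(\Lambda_b)$.

Define
$$p_b=R_K(\Lambda_b),\qquad \bar z=\frac{\sum_{b\ge2}p_bz_b}{\sum_{b\ge2}p_b},\qquad N_k=R_k(\Lambda_1)+\sum_{b\ge2}p_b .$$
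By (1), $R_k(G)\ge(1-z_1-\bar z)N_k$ for every $0\le k\le K$. The first $K$ eigenvalues of block $b+1$ sum to at most $Kp_b/(q-K)$, and $p_1\le R_k(\Lambda_1)$. Hence $0\le R_k(\lambda)-N_k\le KN_k/(q-K)$. It follows that
$$\min_{0\le k\le K}\frac{R_k(G)}{R_k(\lambda)}\ge1-\frac Kq-z_1-\bar z.\tag{4}$$
The $p_b$ are nonrandom, so by (3) the right side tends to one in probability, uniformly over the models.

In the other direction, Ky Fan's formula gives $R_k(G)\le n^{-1}\sum_iV_{ik}$, where $V_{ik}=\sum_{j>k}\lambda_j\upsilon_{ij}^2$. Here $EV_{ik}=R_k(\lambda)$, and $EV_{ik}^2\le hR_k(\lambda)^2$ by Minkowski's inequality. For $t>0$, Chebyshev's inequality gives
$$P\left\{\frac{R_k(G)}{R_k(\lambda)}>1+t(k+1)\text{ for some }k\ge0\right\}\le\frac{h\pi^2}{6nt^2}.\tag{5}$$
By (4) and (5), $\max_{0\le k\le K}|\log\{R_k(G)/R_k(\lambda)\}|/(k+1)\to0$ uniformly in probability. Subtracting the logarithm for $k=0$ from that for $k\ge1$ completes the proof. □

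**Proof of Proposition 1:** For given $n$ and $T$, the operator $G-\Gamma$ is a quadratic polynomial in $\delta$ with leading coefficient $G_Z-\Gamma_Z$. Lemma 1 at $\delta=1/3,\,2/3,\,1$ therefore shows that $\|G_Z-\Gamma_Z\|_+\to0$ in probability.

For $k\ge\kappa$, (2) gives
$$\frac{l_{k+1}(G)}{R_k(G)}\ge\frac{\theta_{k+\kappa+1}}{R_0(\theta)}-o_p(1).$$
For $k<\kappa$, Lemma 1 bounds the same ratio below by $\eta_\kappa/\{R_0(\eta)+R_0(\theta)\}-o_p(1)$. In both cases
$$\log(1-\widehat\pi_k)-\log(1-\widehat\pi_{k+1})\ge l_{k+1}(G)/R_k(G)$$
exceeds a positive constant with probability tending to one.

The penalty in $DL_2$ is $o(1)$ for fixed $k$. For $DL_N$, note that $\widehat\pi_k\ge1/m$, that $(1-\widehat\pi_k)^{-1}=O_p(\delta^{-2})$ by (2), and that $f_k$ and $nT-f_k$ eventually lie in $[1,nT]$. Its last two terms are thus $O_p\{\log(nT/\delta)/n\}=o_p(1)$. □

**Proof of Lemma 3:** The hypotheses give $DL_c(\kappa)\le Ac_\kappa/\widehat s_\kappa<1/\phi$.

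If $k<\kappa$, then $\widehat s_k/c_k\le A$ and $c_k\le\rho c_\kappa$. The term $j=\kappa$ in $DL_c(k)$ satisfies
$$(\widehat s_\kappa-\widehat s_k)/c_\kappa>(\phi-\rho)A=A/\phi .$$
Hence $DL_c(k)>1/\phi$.

If $k>\kappa$, the term $j=\kappa$ equals $b=\widehat s_\kappa/c_\kappa>\phi A$, while
$$\widehat s_k/c_k\le\rho b+A<(\rho+1/\phi)b=\phi b .$$
Again $DL_c(k)>1/\phi$. □

**Proof of Lemma 4:** By (1), $R_k(\Gamma)\ge R_k(\eta)+\delta^2R_k(\theta)$, with equality at $k=0$. Projecting out the range of $\Gamma_Y$ gives $R_\kappa(\Gamma)\le\delta^2R_0(\theta)$. Regularity now implies
$$1-\pi_j\ge e^{-Ac_j}\ \ (j<\kappa),\qquad\frac{1-\pi_j}{1-\pi_\kappa}\ge e^{-Ac_j}\ \ (\kappa<j\le M),\qquad1-\pi_\kappa\le\nu .$$
Truncation at $\log(1/\varepsilon)$ does not enlarge increments. Hence $s_j\le Ac_j$ and $s_j-s_\kappa\le Ac_j$ on the respective ranges, and $s_\kappa\ge\beta Ac_\kappa$.

Put $t=(\beta-\phi)A/5$, so that $|\widehat s_j-s_j|\le tc_j$. The first two conditions of Lemma 3 hold with $A+2t$ in place of $A$. Since $1+2\phi<5$, we have $\beta A-t>\phi(A+2t)$, which gives the third. □

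**Proof of Theorem 1:** (a) Put $H=\log(1/\varepsilon)\to\infty$. For $j<\kappa$ we have $1-\pi_j\ge\eta_\kappa/\{R_0(\eta)+R_0(\theta)\}$, so Lemma 1 gives $\widehat s_j=O_p(1)$. It also gives $\operatorname{tr}G\ge R_0(\eta)-o_p(1)$.

Since $E\operatorname{tr}G_Z\le R_0(\theta)+\omega_T$, (2) implies $1-\widehat\pi_\kappa=O_p(\delta^2)=O_p(\varepsilon)$. Thus $H-\widehat s_\kappa=O_p(1)$. Every $\widehat s_j$ is at most $H$, so $\max_{j>\kappa}(\widehat s_j-\widehat s_\kappa)=O_p(1)$. Lemma 3 applies with $A=\sqrt H$, with probability tending to one.

(b) Choose $\beta>\phi$ with $\limsup\nu<e^{-\beta Ac_\kappa}$. The function $x\mapsto\log\max(x,\varepsilon)$ has Lipschitz constant $1/\varepsilon$. By Lemma 1,
$$\max_{k\le M}|\widehat s_k-s_k|/k=O_p\{(n^{-\gamma}+\omega_T)/\varepsilon\}=o_p(1).$$
Now apply Lemma 4. □

**Proof of Theorem 2:** For (i), $M=K_n$ for large $n$. By Lemma 4, an error requires the maximum in Lemma 2 to exceed $(\beta-\phi)A_0/5$. The probability of this tends to zero uniformly.

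For (ii), since $\rho+1/\phi=\phi>\beta$, we can fix $k$ with $c_k/c_{k+1}+1/\phi>\beta$. For $t>0$ put
$$x=e^{-\phi tc_k},\qquad y=e^{-tc_{k+1}},\qquad L=\log(2k+4).$$
Consider the centred Gaussian law with eigenvalues
$$(\underbrace{1,\dots,1}_{k},\ x,\ xy/2,\ xy/4,\dots).$$
We split it into independent Gaussian signal and noise in two ways, each with $\delta=1$.

In the first, the signal has variance $1-x$ in each of the first $k$ directions. The noise has $k+1$ eigenvalues equal to $x$, followed by $xy/2,xy/4,\dots$. Then $r_j(\eta)\ge1/k$ for $j<k$, and
$$r_j(\theta)\ge\frac1{k+2}\ \ (j\le k),\qquad r_j(\theta)\ge\frac{y2^{-j}}{k+2}\ \ (j>k).$$
This model has dimension $k$ and is $(A_1,\infty)$-regular with $A_1=t+L$. Its noise share satisfies $\nu_1\le3x$.

In the second, the signal consists of the first $k+1$ directions and the noise of the rest. Then $r_j(\eta)\ge1/(k+1)$ for $j<k$, $r_k(\eta)\ge x/(k+1)$, and $r_j(\theta)=2^{-j}$. This model has dimension $k+1$ and is $(A_2,\infty)$-regular with $A_2=\phi t+L$. Its noise share satisfies $\nu_2\le xy$.

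As $t\to\infty$,
$$\liminf\frac{\log(1/\nu_1)}{A_1c_k}\ge\phi>\beta,\qquad\liminf\frac{\log(1/\nu_2)}{A_2c_{k+1}}\ge\frac{c_k}{c_{k+1}}+\frac1\phi>\beta .$$
For a large fixed $t$, both models therefore belong to $\mathcal M_n(\beta)$ once $K_n>k$. They give the data the same law and have different dimensions. Every estimator errs with probability at least $1/2$ in one of them. □

**Proof of Theorem 3:** For $\lambda\in\mathcal S_w$, let $p_{n,k}(\lambda)$ be the probability that $\widehat k_n=k$ when the curves are independent copies of $\sum_j\sqrt{\lambda_j}\xi_je_j$, with independent standard normal $\xi_j$. The series is jointly measurable in $\lambda$ and $(\xi_j)$, so $p_{n,k}$ is a Borel function. The sets
$$E_k=\{\lambda\in\mathcal S_w:\liminf_np_{n,k}(\lambda)>1/2\}$$
are thus Borel, and they are pairwise disjoint.

Fix $k_0\in\mathcal K$. Every Borel set differs from an open set by a meagre set (Kechris, 1995, Section 8). Hence there are an open set $U$ and a meagre set $N$ such that $E_{k_0}$ and $U$ agree outside $N$.

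Write $\theta^{[k]}=(\theta_1,\dots,\theta_k,0,\dots)$. For rational $x,y\in(0,1)$ and $k>k_0$, define maps of $\mathcal S_w$ into itself by
$$F_x(\theta)=\theta^{[k_0]}+x\theta,\qquad F_{k,x,y}(\theta)=\theta^{[k_0]}+x\theta^{[k]}+y\theta .$$

We claim that $F^{-1}(N)$ is meagre for each such map $F$. The map multiplies the coordinates by a positive nonincreasing sequence with at most two jumps, so it extends to a linear homeomorphism of the weighted $\ell^1$ space. Let $O$ be the set of $\theta\in\mathcal S_w$ that decrease strictly at those jumps. It is open and dense in $\mathcal S_w$. A point $\lambda\in\mathcal S_w$ belongs to $F(O)$ exactly when its linear preimage decreases strictly at the jumps, because monotonicity between jumps is automatic. Thus $F$ is a homeomorphism of $O$ onto an open subset of $\mathcal S_w$. The claim follows.

Remove from $\mathcal S_w$ the countably many sets $F^{-1}(N)$ and the nowhere dense sets $\{\theta_j=0\}$. The removed set is meagre. Let $\theta$ be any remaining point, and suppose that
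$$\eta+y\theta\in E_\kappa\ \text{ for all sufficiently small }y>0\tag{6}$$
holds for every $\eta\in\mathcal S$ with exactly $\kappa\in\mathcal K$ positive terms.

Taking $\eta=\theta^{[k_0]}$ gives a rational $x$ with $F_x(\theta)\in E_{k_0}\setminus N\subset U$. Moreover,
$$\|F_{k,x,y}(\theta)-F_x(\theta)\|_w\le x\|\theta-\theta^{[k]}\|_w+y\|\theta\|_w .$$
As $\mathcal K$ is infinite, we can fix $k\in\mathcal K$, $k>k_0$, such that $F_{k,x,y}(\theta)\in U\setminus N\subset E_{k_0}$ for all small rational $y$. But $\eta=\theta^{[k_0]}+x\theta^{[k]}$ has exactly $k$ positive terms, so (6) puts the same points in $E_k$. This contradicts disjointness.

Hence, for some such $\eta$, there are $\delta_i\downarrow0$ with $\eta+\delta_i^2\theta\notin E_\kappa$. Choose increasing $n_i$ with $p_{n_i,\kappa}(\eta+\delta_i^2\theta)\le1/2+1/i$. □

**Proof of Lemma 5:** Cover $\Theta$ by closed nowhere dense sets $N_1\subset N_2\subset\cdots$. Norms in this proof are $\ell^1$ norms.

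We first construct the envelope. The set $C_k=\{u\in\mathcal S:u_1\le k,\ u_{k+1}=0\}$ is compact. For $u\in C_k$, the set
$$V(u)=\{v\in\mathcal S:\ v_j>u_j\text{ for }j\le k,\ \|v-u\|<1/k\}$$
is nonempty and open, so it contains a finitely supported $v\notin N_k$. The same $v$ belongs to $V(u')$ for all $u'\in C_k$ near $u$. By compactness, finitely many $v$ suffice. There is therefore $a_k>0$ such that every $u\in C_k$ has a finitely supported $v\in V(u)$ with $\operatorname{dist}(v,N_k)>2a_k$.

Suppose that some $\theta\in\Theta$ has $R_k(\theta)<a_k$ for infinitely many $k$. We construct nested closed balls in $\mathcal S$ with radii $\tau_i$ and centres $\theta^i\ge\theta$, each centre differing from $\theta$ in finitely many terms. Start with $\theta^0=\theta$ and $\tau_0=1$.

Given $\theta^i$ and $\tau_i$, choose $k=k_i>i$ so large that
$$\theta^i_1\le k,\qquad 1/k\le\tau_i/2,\qquad R_k(\theta^i)=R_k(\theta)<a_k .$$
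Let $u=(\theta^i)^{[k]}\in C_k$ and take $v$ as above. Put $\theta^{i+1}=\max(\theta^i,v)$ termwise, and $\tau_{i+1}=\min(\tau_i/2,a_k)$. Then
$$\|\theta^{i+1}-\theta^i\|\le\|v-u\|<\tau_i/2,\qquad\|\theta^{i+1}-v\|\le R_k(\theta^i)<a_k .$$
The new ball lies inside the previous one and misses $N_{k_i}$.

By completeness the centres converge to some $\theta^\infty\in\mathcal S$ lying in every ball. Since $\theta^\infty\ge\theta$, upward closure gives $\theta^\infty\in\Theta$. Yet $\theta^\infty$ belongs to no $N_k$, a contradiction. Thus $(a_k)$ is a lower envelope. □

**Proof of Theorem 4:** The Gaussian submodel satisfies Assumptions 1 and 2, so (iii) implies (i).

Assume (ii). Every admissible sequence of noise levels has $\nu\to0$. The floor need only be specified for large $n$.

- If $\mathcal K$ is finite, take $K=\max\mathcal K$, $c_k=k$ and $\varepsilon_n=1/\log n$. Each model is $(A,K)$-regular for some $A$, and Theorem 1(b) applies.
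- If $\Theta$ has a lower envelope $(a_k)$, take $K=\infty$, $c_k=k+\max_{j\le k}|\log a_j|$ and $\varepsilon_n=1/\log n$. Then $\sup_k\{-\log r_k(\theta)\}/c_k<\infty$ for each $\theta\in\Theta$, and Theorem 1(b) applies.
- If $\mathcal D$ has an upper envelope $(b_n)$, take $K=\infty$, $c_k=k$ and $\varepsilon_n=\max(b_n^2,1/n)$. Theorem 1(a) applies.

This proves (iii).

Finally, suppose that (ii) fails, and let $(\widehat k_n)$ be any sequence of estimators. By Lemma 5, $\Theta$ is not meagre. Theorem 3 with $w_j=1$ supplies $\theta\in\Theta$, a signal with $\kappa\in\mathcal K$, and sequences $n_i\uparrow\infty$ and $\delta_i\downarrow0$ along which the probability of success has upper limit at most $1/2$.

Put $b_n=\delta_i$ for $n_i\le n<n_{i+1}$, and $b_n=1$ for $n<n_1$. As $\mathcal D$ has no upper envelope, some $d\in\mathcal D$ has $d_n>b_n$ infinitely often. Since $d$ is nonincreasing, $d_{n_i}>\delta_i$ for infinitely many $i$. The noise levels $\min(b_n,d_n)$ are admissible, and they equal $\delta_i$ at $n=n_i$ for those $i$. The estimators are inconsistent along this sequence, so (i) fails. □

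# References

Ahn, S. C. and A. R. Horenstein (2013). Eigenvalue ratio test for the number of factors. *Econometrica 81*, 1203–1227.

Barzilai, D. and O. Shamir (2024). Simple relative deviation bounds for covariance and Gram matrices. arXiv:2410.05754.

Bathia, N., Q. Yao, and F. Ziegelmann (2010). Identifying the finite dimensionality of curve time series. *Annals of Statistics 38*, 3352–3386.

Chakraborty, A. and V. M. Panaretos (2022). Testing for the rank of a covariance operator. *Annals of Statistics 50*, 3510–3537.

Dembo, A. and Y. Peres (1994). A topological criterion for hypothesis testing. *Annals of Statistics 22*, 106–117.

Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics 36*, 454–456.

Hall, P. and C. Vial (2006). Assessing the finite dimensionality of functional data. *Journal of the Royal Statistical Society: Series B 68*, 689–705.

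Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer, New York.

Lam, C. and Q. Yao (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Annals of Statistics 40*, 694–726.

Li, Y., N. Wang, and R. J. Carroll (2013). Selecting the number of principal components in functional data. *Journal of the American Statistical Association 108*, 1284–1294.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields 166*, 1175–1194. arXiv:1312.2903.

Poskitt, D. S. and A. Sengarapillai (2009). Description length and dimensionality reduction in functional data analysis. Working Paper 13/2009, Department of Econometrics and Business Statistics, Monash University.

Schmidt, D. F. and E. Makalic (2012). The consistency of MDL for linear regression models with increasing signal-to-noise ratio. *IEEE Transactions on Signal Processing 60*, 1508–1510.

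Talagrand, M. (1980). Compacts de fonctions mesurables et filtres non mesurables. *Studia Mathematica 67*, 13–43.

Xia, Q., W. Xu, and L. Zhu (2015). Consistently determining the number of factors in multivariate volatility modelling. *Statistica Sinica 25*, 1025–1044.

Zhang, C., P. Sang, and Y. Qin (2025). Order determination for functional data. arXiv:2503.03000.
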